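# Multirate Multicast Rate Control without Router Assistance: Near-Optimal Protocols and Their Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** Utility-maximizing rate control for multirate multicast has relied on routers that divide the congestion penalty among the receivers of each group. We determine the cost of doing without this help, in a synchronous model with fixed trees, continuous rates and normalized concave utilities. A receiver only chooses its own rate and observes how many links on its path are congested. Let each link carry at most $M$ sessions, let each path have at most $D$ links, and let $Z$ bound the size and numerical range of the instance. We give protocols that, with probability $1-\epsilon$, attain a fraction $1-O(\epsilon)$ of the optimal utility. They take $MD^2\,\mathrm{poly}(\log Z,1/\epsilon)$ rounds if links see announced rates exactly. They take $M^2D^2\,\mathrm{poly}(\log Z,1/\epsilon)$ rounds if links measure real traffic with a sufficiently small error, and then no load exceeds $1+O(\epsilon)$ times capacity. Group size thus enters only polylogarithmically. We also prove that both powers of $M$ are necessary for any constant fraction of the optimum, the second under noisy measurement and bounded overload. This holds even if each source collects unlimited reports and multicasts a bounded number of control bits per round.

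**Keywords—** Flow control, multirate multicast, receiver-driven multicast, utility maximization, lower bounds.

## I. Introduction

In a multirate multicast session, each receiver takes the stream at its own rate, and a link carries the largest rate requested below it. One unit of bandwidth on a link may therefore serve one receiver or a million. An efficient allocation must give more to a session where more of its receivers benefit. A receiver, however, does not know how many others share its bottleneck.

Kar, Sarkar and Tassiulas [1] solved this problem inside the network. Their algorithm maximizes total receiver utility, the objective of Kelly [2]. Each link reports only whether it is congested. The routers where a tree branches, called *junction nodes*, direct the resulting penalty to a child of maximum rate. The other utility-maximizing schemes we know of also compute something for each session at the routers [3], [4], [5]. Receiver-driven protocols [6], [7], [8] need only multicast forwarding, but they have no such optimality guarantee.

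This leaves a basic design question. Can receivers reach the optimum by themselves, in a time that scales to large groups? If so, what do the junction nodes contribute?

We answer both questions for the two kinds of link considered in [1]: links that read announced rates, and links that measure their traffic. With $M$ sessions per link, the number of rounds behaves as follows.

| Links | Sufficient (Theorem 2) | Necessary (Theorem 3) |
|---|---|---|
| Announced rates, read exactly | $M$ | $M$ |
| Real traffic, small measurement noise, bounded overload | $M^2$ | $M^2$ |

The table omits factors polynomial in the path length, in $1/\epsilon$, and in the logarithm of the instance size. In our model, then, router assistance is needed neither for optimality nor for scaling with group size. It is needed for scaling with the number of sessions. No comparable obstacle arises for unicast, where polylogarithmic convergence is known for linear and $\alpha$-fair objectives [9], [10], [11], [12].

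Sections II and III describe the problem and the feedback model. Sections IV and V present an iterative algorithm and its convergence guarantee. Section VI shows how the receivers can run it unaided. Section VII gives the lower bounds. We discuss earlier work in Section VIII and conclude in Section IX. The proofs are in the appendices.

## II. Problem Statement

Link $l$ has capacity $c_l$. Session $m$ has a source, a fixed tree and a set $R_m$ of receivers. Let $P_r$ be the nonempty path to receiver $r$, and let $S_l$ be the set of receivers that use $l$. Unused links are ignored. The problem of [1], with no minimum rates, is

$$\mathbf P:\quad \text{maximize } U(x)=\sum_r U_r(x_r)\quad\text{subject to}\quad \sum_m\ \max_{r\in R_m\cap S_l}x_r\le c_l\ \ \forall l,\qquad x\ge0 .$$

The left side of the constraint is the *load* of $l$. Let $x^*$ be an optimal solution and $U^*=U(x^*)$.

*Assumption 1 (Utilities):* Each $U_r$ is continuous, concave and nondecreasing, with $U_r(0)=0$. Only $r$ knows $U_r$. We write $U_r'$ for the right derivative.

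*Assumption 2 (Known bounds):* Sources and receivers know numbers $Z\ge3$ and $M,D\le Z$ with the following properties. There are at most $Z$ receivers and at most $Z$ links. Each link carries at most $M$ sessions, and each path has at most $D$ links. Finally, $1\le c_l\le Z$, $U_r\le Z$ and $U^*\ge1$.

The last three conditions fix the units. Only $\log Z$ will affect the running time.

## III. Preliminaries

### A. Rounds and feedback

Time proceeds in synchronous rounds. In each round every receiver requests a nonnegative rate. The requests determine the loads as in $\mathbf P$, and each link declares itself congested or not. We consider two models.

*Announced rates.* Link $l$ is congested exactly when its load exceeds $c_l$. Requests are only announcements, so they may be arbitrarily large.

*Measured rates.* Link $l$ is congested when $e^{\xi}\cdot\text{load}>c_l$. The errors $\xi\in[-\sigma,\sigma]$ are independent across links and rounds. Each link has a fixed error distribution, which nobody needs to know. Requests are real traffic, so a protocol must also limit overload.

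### B. Protocols

In a *receiver-driven* protocol, a receiver learns in each round the number of congested links on its path. This count is a header field that junction nodes copy unchanged. The receiver also sees one coin toss stamped by its source. It sends nothing except its request.

Our lower bounds cover the much wider class of *end-to-end protocols with $b$-bit signals*, where $b\ge1$:

- Receivers may have identifiers and shared randomness, and they see the signal of each link on their path separately.
- Each source receives unlimited reports from its own receivers, and multicasts $b$ bits to its group per round.
- With announced rates, a link's signal may be any $b$-bit randomized function of its load history.

There is no other communication. In particular, a link gives the same signal to every session.

### C. Solution approach

We replace the maximum in $\mathbf P$ by a norm of high order, and the constraints by a steep penalty. The penalty of receiver $r$ then has roughly the form $w_r\sum_{l\in P_r}\pi_l/W_l$. Here $\pi_l$ is a link price, $w_r$ is a weight known to $r$, and $W_l$ is the total weight of its session's receivers below $l$.

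The unknown $W_l$ is obtained from multicast forwarding itself. Suppose each receiver raises its request with probability $1-e^{-\lambda w_r}$. Nobody in the session does so below $l$ with probability $e^{-\lambda W_l}$, and $\int_0^\infty e^{-\lambda W_l}d\lambda=1/W_l$. We arrange for the congestion counts to reveal these probabilities, weighted by the prices and summed along the path. The factors $M$ and $M^2$ are the cost of separating one session's signal from the others.

## IV. An Optimization Algorithm

### A. Notation

Fix $0<\epsilon\le1/32$. Let $\eta=\epsilon/C_0$, where $C_0$ is a large absolute constant, and put

$$\Lambda=\lceil\ln (Z/\eta)\rceil,\quad \mu=\frac{10\Lambda}{\epsilon},\quad \rho=\frac\eta\mu,\quad p=1+\frac{3\Lambda}{\rho},\quad \beta=\frac{\epsilon}{6p},\quad T=\Big\lceil\frac{\Lambda}{\epsilon\beta}\Big\rceil .$$

These choices give

$$Z^{1/p}\le e^\rho,\qquad Ze^{-\rho(p-1)}\le\eta,\qquad Z^2e^{-\epsilon(\mu-1)}\le\epsilon,\qquad \mu\le p,\qquad\beta\le\epsilon^3. \tag{1}$$

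For a positive rate vector $x$, define

$$y_{ml}=\max_{r\in R_m\cap S_l}x_r,\qquad Y_{ml}=\Big(\sum_{r\in R_m\cap S_l}x_r^p\Big)^{1/p},\qquad u_l=\frac1{c_l}\sum_mY_{ml}.$$

Since $y_{ml}\le Y_{ml}\le e^\rho y_{ml}$, the true utilization of $l$ lies in $[e^{-\rho}u_l,u_l]$.

Let $\kappa_l\in[1/3,Z]$ be constants, which the receivers need not know. For $r\in R_m$, define the link prices, the splitting factors and the *congestion penalty* by

$$\pi_l=\frac{\kappa_l}{c_l}u_l^{\mu-1},\qquad \alpha_{rl}=\Big(\frac{x_r}{Y_{ml}}\Big)^{p-1},\qquad g_r=\sum_{l\in P_r}\pi_l\alpha_{rl}.$$

The vector $g$ is the gradient of $\Psi(x)=\mu^{-1}\sum_l\kappa_lu_l^\mu$.

### B. An iterative algorithm

Start from $x_r^{(0)}=\epsilon/Z$. In each iteration, receiver $r$ obtains an estimate $\hat g_r\ge0$ of its penalty and updates

$$x_r\leftarrow x_r\,e^{\beta(1-\theta_r)},\qquad \theta_r=\min\Big\{\frac{\hat g_r}{U_r'(x_r)},\ 1+\frac1\epsilon\Big\}. \tag{2}$$

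We read $0/0$ as $0$, and a positive number divided by $0$ as $\infty$. The output is $\bar x=e^{-\epsilon}T^{-1}\sum_{t<T}x^{(t)}$.

### C. Conditions on the estimates

Some terms of $g_r$ are too faint to observe. Call $l\in P_r$ *relevant* to $r\in R_m$ if

$$u_l\ge e^{-\epsilon},\qquad x_r\ge e^{-\rho}y_{ml},\qquad x_r\ge\epsilon c_l/M. \tag{3}$$

Let $g_r^-$ be the part of $g_r$ that comes from relevant links. We require only

$$(1-\epsilon)\,g_r^-\le\hat g_r\le(1+\epsilon)\,g_r\qquad\forall r. \tag{4}$$

## V. Convergence Analysis

Call $x$ *admissible* if $u_l\le e^\epsilon$ for all $l$.

**Theorem 1:** Under Assumptions 1 and 2, suppose that (4) holds in every iteration that starts from an admissible vector. Then $x^{(0)},\dots,x^{(T)}$ are all admissible, and

$$\frac1T\sum_{t<T}U(x^{(t)})\ge(1-27\epsilon)U^*.$$

Consequently $\bar x$ is feasible and $U(\bar x)\ge(1-28\epsilon)U^*$.

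The proof is in Appendix I. It needs neither smoothness nor strict concavity. The number of iterations is $T=O(\Lambda^3/\epsilon^4)$, which does not depend on $M$ except through $\log Z$.

## VI. Distributed Implementation

### A. Protocol description

During an iteration the vector $x$ stays fixed. The receivers run through a common schedule of *probes*, one for each triple $(a,s,\lambda)$ of the following kind:

- The *level* $a$ is a power of $e^\rho$ in $[\epsilon/(2Z),2Z]$.
- The *shift* $s$ is a multiple of $\rho$ in $[-2\epsilon,2\epsilon]$.
- The *intensity* $\lambda$ is a power of $e^\eta$ in $[e^{-10\Lambda},e^\Lambda]$.

There are $O(\Lambda^4/\epsilon^4)$ probes. The *window* of level $a$ is $[ae^{-\rho},ae^{2\rho}]$. A receiver whose rate lies in the window has weight $w_r=(x_r/a)^p$.

A probe consists of $n$ independent trials. In each trial, each receiver in the window privately decides to *speak*, with probability $1-e^{-\lambda w_r}$. At the end of the probe, a receiver computes a statistic $\hat N$ from its counts.

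### B. Source and receiver algorithms

*A trial with announced rates (two rounds):*

1. Each source declares its session active with probability $\eta/M$.
2. A receiver of an active session is *loud* if it speaks or if its rate is above the window. Loud receivers request $2Z$ in both rounds.
3. Every other receiver requests $e^{-s}x_r$ in the first round and $e^{-s-\rho}x_r$ in the second.

The statistic $\hat N$ is the first count minus the second, averaged over the trials in which the receiver's session is active. It is zero if there are no such trials.

*Trial $i=0,\dots,n-1$ with measured rates (one round):*

1. Each source stamps a uniformly random sign.
2. A receiver in the window selects $ae^\rho$ if its sign is $+$ or if it speaks, and selects $a$ otherwise. A receiver outside the window selects $x_r$.
3. Each receiver requests its selection multiplied by $e^{-s-i\rho/n}$.

The statistic $\hat N$ is twice the average of sign times count.

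*The estimate.* Put $\nu=\eta^2F/\Lambda$ and use the following values, where $C_1$ is a large absolute constant.

| | $F$ | $\omega(s)$ | $n$ | $\kappa_l$ (analysis only) |
|---|---|---|---|---|
| Announced | $1$ | $e^{(\mu-1)s}$ | $\lceil C_1(M/\eta)D^2\Lambda/(\eta\nu)^2\rceil$ | $c_l$ |
| Measured | $\epsilon/M$ | $e^{\mu s}/a$ | $\lceil C_1D^2\Lambda/(\eta\nu)^2\rceil$ | $\mathbb E\,e^{\mu\xi}$ at link $l$ |

Receiver $r$ takes part in all probes. It uses only those at its own level $a$, defined by $a\le x_r<ae^\rho$, and sets

$$\hat g_r=w_r\sum_{(s,\lambda):\ \hat N(s,\lambda)\ge\nu}\omega(s)\,\eta\lambda\,\hat N(s,\lambda). \tag{5}$$

If $x_r\notin[\epsilon/Z,2Z]$, it sets $\hat g_r=0$. The cutoff $\nu$ matters because the coefficients in (5) span a range polynomial in $Z$. Without it, sampling noise in a term with a large coefficient could swamp the penalty.

### C. Performance

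**Theorem 2:** Under Assumptions 1 and 2, each of the following holds with probability at least $1-\epsilon$.

(a) With announced rates, the protocol outputs feasible rates of utility at least $(1-28\epsilon)U^*$ after $O(MD^2\Lambda^{10}\epsilon^{-15})$ rounds.

(b) With measured rates and $\sigma\le\epsilon/(10\Lambda)$, it does so after $O(M^2D^2\Lambda^{10}\epsilon^{-16})$ rounds. No load ever exceeds $e^{4\epsilon}c_l$. Moreover, the utility of the requested rates, averaged over all rounds, is at least $(1-30\epsilon)U^*$.

The proof is in Appendix II.

### D. One-bit congestion feedback

The count can be conveyed by the random marking described in [1]. Let each congested link mark each packet independently with probability $1/(D+1)$. The marking probabilities for different counts then differ by $\Omega(1/D)$. By Hoeffding's inequality, $O(D^2\Lambda)$ packets per round let all receivers decode all counts, with total error probability at most $\epsilon$. One congestion bit per packet is therefore enough.

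## VII. Lower Bounds

For $0<\gamma\le1$, call a protocol *$\gamma$-efficient* if, on every instance, it outputs feasible rates of utility at least $\gamma U^*$ with probability at least $1/2$. With measured rates, this event must also include that no load ever exceeds twice the capacity.

**Theorem 3:** Let $K=\lceil32/\gamma\rceil$ and $M\ge32K$. Consider a $\gamma$-efficient end-to-end protocol with $b$-bit signals that runs for $\tau$ rounds.

(a) With announced rates, $\tau\ge M/(12K^2b)$.

(b) With measured rates whose errors have the symmetric triangular density on $[-\sigma,\sigma]$, where $0<\sigma\le1$, we have $\tau\ge\sigma^2M^2/(152K^4b)$.

Both bounds hold already on networks with $D=3$ and $Z\le3KM^3$ in which every receiver has utility $\min\{x,1\}$.

The proof is in Appendix III.

For fixed $\epsilon$ and $\gamma$, these networks have $\Lambda=O(\log M)$. Take $b=1$ and $\sigma=\epsilon/(10\Lambda)$. Theorems 2 and 3 then match up to polylogarithmic factors in both models.

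Part (a) also shows that stopping early is costly: $\tau$ rounds can guarantee only a fraction $O(\sqrt{b\tau/M})$ of the optimum.

In the hard networks, a receiver does not know whether it is the only member of its session behind its bottleneck. The last router on its path knows this and could tell it with one bit.

## VIII. Related Work

The problem, the count feedback, the two kinds of link and the idea of splitting penalties come from [1]. The dual algorithms of [3], the marking scheme of Deb and Srikant [4], and the queue-based scheme of Bui, Srikant and Stolyar [5] all use per-session operations inside the network. Receiver-driven control was introduced in [6] and developed in [7], [8]. Bajaj, Breslau and Shenker [13] studied the value of router support by comparing uniform and priority dropping. We know of no earlier receiver-driven protocol with a guarantee for $\mathbf P$ that is polylogarithmic in group size, and of no earlier lower bound like Theorem 3.

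For unicast, Garg and Young [10] analyzed an end-to-end protocol for weighted throughput. They asked for upper and lower bounds on the convergence rates of end-to-end protocols for other objectives. Our results give such bounds for multirate multicast, under the feedback of Section III. Wirth et al. [14] reach the optimum for a single shared resource from a one-bit signal.

Several of our tools are borrowed.

- Smoothing the multicast maximum by a norm appears in [4] and [15].
- Multiplicative updates against a steep penalty follow [9], [11], [12], [16], and the truncation in (2) follows Allen-Zhu and Orecchia [17].
- Estimating a sum from a minimum of exponential variables is due to Cohen [18]; see also [19].
- Correlating observations with random signs is Spall's simultaneous perturbation method [20].

Our contribution is to recover the split penalties from unsplit counts, with relative accuracy and at polylogarithmic cost in group size, and to show that the resulting dependence on $M$ is optimal.

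## IX. Concluding Remarks and Future Work

Receivers can solve the multirate utility maximization problem to any accuracy with only multicast forwarding and a congestion count. The cost is a factor $M$ with announced rates and $M^2$ with noisy measurements, and bounded-rate help from the sources does not remove it.

These are results about scaling. The powers of $\Lambda$ and $1/\epsilon$ in Theorem 2 are large, and we do not propose the protocols for deployment as they stand. Asynchronous operation and coarse discrete layers are not covered. One intermediate case also remains open. If measurement is exact but overload must stay bounded, our bounds place the complexity between $M$ and $M^2$.

## Appendix I: Proof of Theorem 1

Put $x_r^\circ=\max\{(1-20\epsilon)x_r^*,\ \epsilon/Z\}$. Every link has true utilization at most $1-19\epsilon$ under $x^\circ$. By concavity, $(1-20\epsilon)U^*\le U(x^\circ)\le U^*$.

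Write $S=\mu\Psi(x)$. Since $\sum_{r\in R_m\cap S_l}\alpha_{rl}x_r=Y_{ml}$, we have $g\cdot x=\sum_l\pi_lc_lu_l=S$.

**Lemma 1:** If (4) holds, then $\hat g\cdot(x^\circ-x)\le-8\epsilon S+3\epsilon$.

*Proof:* We first bound the part of $g\cdot x$ that comes from pairs $(r,l)$ violating (3). By (1), links with $u_l<e^{-\epsilon}$ contribute at most $\epsilon$ in total.

Consider any other link. The receivers of session $m$ that violate the second condition have $\sum\alpha_{rl}x_r\le Ze^{-\rho(p-1)}y_{ml}\le\epsilon Y_{ml}$. If a receiver satisfies the second condition but not the third, its session has $Y_{ml}\le e^{2\rho}\epsilon c_l/M$. Such sessions have total $Y_{ml}$ at most $2\epsilon c_lu_l$. Hence $g^-\cdot x\ge(1-3\epsilon)S-\epsilon$, and

$$\hat g\cdot x\ge(1-4\epsilon)S-\epsilon .$$

Next, Hölder's inequality gives $\sum_{r\in R_m\cap S_l}\alpha_{rl}x_r^\circ\le Y_{ml}(x^\circ)$. Treating the links with $u_l<e^{-\epsilon}$ separately again,

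$$g\cdot x^\circ\le e^\rho(1-19\epsilon)\sum_l\kappa_lu_l^{\mu-1}\le e^{-17\epsilon}S+\epsilon .$$

Thus $\hat g\cdot x^\circ\le e^{-16\epsilon}S+2\epsilon\le(1-12\epsilon)S+2\epsilon$, where we used $\epsilon\le1/32$. Subtracting the two bounds proves the lemma. □

Let $\mathcal C$ be the set of receivers with $\theta_r=1+1/\epsilon$, and put $E=\sum_{r\in\mathcal C}\hat g_rx_r$. Let $\delta_r=\beta(1-\theta_r)\in[-\beta/\epsilon,\beta]$. We write $\Delta$ for the change over one iteration.

**Lemma 2:** If (4) holds, then $4\epsilon\,\Delta\Psi\le\beta(8\epsilon S-E)$.

*Proof:* Along the curve $x_r(v)=x_re^{v\delta_r}$, $0\le v\le1$, the derivative of $\Psi$ is $\sum_r\delta_rx_r(v)g_r(x(v))$. Each term of $x_rg_r$ is a constant times $u_l^{\mu-1}x_r^pY_{ml}^{1-p}$. It therefore stays within a factor $e^{3p\beta/\epsilon}<2$ of its initial value.

The terms with $\delta_r>0$ contribute at most $2\beta S$. Those in $\mathcal C$ contribute at most $-\frac{\beta}{2\epsilon}\sum_{\mathcal C}g_rx_r\le-\frac{\beta E}{4\epsilon}$. The remaining terms are nonpositive. □

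*Proof of Theorem 1:* Define

$$\Gamma_r(x_r)=\int_{x_r^\circ}^{x_r}\big(U_r(z)-U_r(x_r^\circ)\big)\frac{dz}{z}\ \ge0,\qquad\Phi=\sum_r\Gamma_r+4\epsilon\Psi .$$

Assumption 1 gives $|U_r(x_re^v)-U_r(x_r)|\le2|v|U_r(x_r)$ for $|v|\le1$. Hence

$$\Delta\Gamma_r\le\delta_r\big(U_r(x_r)-U_r(x_r^\circ)\big)+\delta_r^2U_r(x_r).$$

Let $\tilde g_r=\theta_rU_r'(x_r)$. By concavity, $\theta_r(U_r(x_r^\circ)-U_r(x_r))\le\tilde g_r(x_r^\circ-x_r)$. Also $\delta_r^2\le\beta\epsilon$ by (1). Therefore

$$\sum_r\Delta\Gamma_r\le\beta\big[(1+\epsilon)U(x)-U(x^\circ)+\tilde g\cdot(x^\circ-x)\big].$$

We have $0\le\tilde g_r\le\hat g_r$, and $\tilde g_r=\hat g_r$ outside $\mathcal C$. So $\tilde g\cdot(x^\circ-x)\le\hat g\cdot(x^\circ-x)+E$. Whenever (4) holds, Lemmas 1 and 2 now give

$$\Delta\Phi\le\beta\big[(1+\epsilon)U(x)-U(x^\circ)+3\epsilon\big]. \tag{6}$$

Initially $u_l\le e^\rho\epsilon<e^{-\epsilon}$, so $x^{(0)}$ is admissible and $S\le\epsilon$. Moreover $\Gamma_r\le U_r(x_r^\circ)\ln(Z^2/\epsilon)$ at the start. Thus $\Phi(x^{(0)})\le3\Lambda U^*$.

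Suppose that $x^{(0)},\dots,x^{(t-1)}$ are admissible, with $t\le T$. Since $U\le Z^2$ and $\beta T\le2\Lambda/\epsilon$, inequality (6) gives $\Phi(x^{(t)})\le5\Lambda Z^2/\epsilon$. At $x^{(t)}$ we then have

$$u_l^\mu\le3\mu\Psi\le40\Lambda^2Z^2/\epsilon^3\le e^{10\Lambda}=e^{\epsilon\mu}.$$

By induction, all iterates are admissible.

Summing (6), and using $\Phi\ge0$ and $U^*\ge1$, we get

$$\frac{1+\epsilon}{T}\sum_{t<T}U(x^{(t)})\ge U(x^\circ)-3\epsilon-\frac{3\Lambda U^*}{\beta T}\ge(1-26\epsilon)U^*.$$

This gives the stated average. The claims about $\bar x$ follow because loads are convex and homogeneous, and $U$ is concave with $U(0)=0$. □

## Appendix II: Proof of Theorem 2

Constants hidden by $O(\cdot)$ in Lemmas 3 and 4 are absolute and do not depend on $C_0$. In the measured model, $\sigma\le1/\mu$ gives $\kappa_l\in[1/e,e]$, as Section IV requires.

Fix an admissible $x$ and a receiver $r\in R_m$. Admissibility gives $x_r\le2Z$. If $x_r<\epsilon/Z$, no link is relevant and $\hat g_r=0$ satisfies (4). Otherwise let $a$ be the level of $r$.

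Call $l\in P_r$ *open* if no receiver in $R_m\cap S_l$ lies above the window of $a$. Every relevant link is open. Let $W_l$ be the total weight of the receivers of $R_m\cap S_l$ in the window. Since $\rho p\le4\Lambda$, we have $1\le w_r\le W_l\le e^{9\Lambda}$.

By (1), receivers below the window add at most $\eta a^p$ to $Y_{ml}^p$. On an open link we also have $x_r\le Y_{ml}\le e^{3\rho}x_r$. Hence

$$\alpha_{rl}=\frac{Y_{ml}}{x_r}\cdot\frac{x_r^p}{Y_{ml}^p}=(1\pm O(\eta))\frac{w_r}{W_l}\qquad\text{for open } l. \tag{7}$$

**Lemma 3:** In both models there are numbers $f_l(s,\lambda)\ge0$, for open $l$, with the following properties.

(i) For every $\lambda$, $\sum_s\omega(s)f_l(s,\lambda)\le(1+O(\eta))\pi_l$.

(ii) If $l$ is relevant, this sum is also at least $(1-O(\eta))\pi_l$. Moreover, $f_l(s,\lambda)=0$ unless $|s-\ln u_l|\le2/\mu$, and such shifts satisfy $\omega(s)=O(\pi_l/F)$.

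(iii) Put $N(s,\lambda)=\sum_{l\text{ open}}f_l(s,\lambda)e^{-\lambda W_l}$. For each $(s,\lambda)$, we have $|\hat N-N|\le\eta\nu$ except with probability $e^{-\Omega(C_1\Lambda)}$.

*Proof for announced rates:* Let $v_l=\ln u_l+O(\rho)$ be the logarithm of the true utilization under $x$. A link with a loud receiver is congested in both rounds of a trial. Any other link contributes 1 to the difference of counts if $s<v_l\le s+\rho$, and 0 otherwise.

Condition on $m$ being active. A link of $P_r$ that is not open has a loud receiver. An open link has none from session $m$ with probability $e^{-\lambda W_l}$. Independently, it has none from the other sessions with some probability $q_l(\lambda)\ge1-\eta$. So the expected difference is $N$, with

$$f_l(s,\lambda)=q_l(\lambda)\,\mathbf 1[s<v_l\le s+\rho].$$

At most one shift has $f_l\ne0$. Since $\mu\rho=\eta$ and $\kappa_l=c_l$, that shift has $\omega(s)=(1\pm O(\eta))\pi_l$. If $l$ is relevant, then $|\ln u_l|\le\epsilon$, so the shift is in the schedule. This proves (i) and (ii).

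By the Chernoff bound, at least $n\eta/(2M)$ trials are active, except with the stated probability. Given the set of active trials, the differences are independent and lie in $[0,D]$. Hoeffding's inequality gives (iii).

*Proof for measured rates:* Compare the two signs of session $m$, keeping all other randomness fixed. The load of $l\in P_r$ changes exactly when $l$ is open and no receiver of $R_m\cap S_l$ speaks. For an open link this has probability $e^{-\lambda W_l}$. In that event, the session's largest selection on $l$ is $ae^\rho$ for sign $+$ and $a$ for sign $-$.

Let $v^+$ and $v^-$ be the corresponding logarithmic utilizations before the common scaling. They depend only on the other sessions' randomness. Every selection is within a factor $e^{2\rho}$ of the receiver's rate, and $e^{v^+}-e^{v^-}=(e^\rho-1)a/c_l$. Therefore

$$v^\pm=\ln u_l+O(\rho),\qquad v^+-v^-=(1\pm O(\rho))\frac{\rho a}{c_lu_l}.$$

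The link's bit in trial $i$ differs between the two signs exactly when $s+i\rho/n$ lies in $J=[v^-+\xi,\ v^++\xi)$. Define

$$f_l(s,\lambda)=\rho^{-1}\,\mathbb E\,\text{length}\big(J\cap[s,s+\rho)\big).$$

Replacing the average over $i$ by an integral costs at most $1/n$ per link. So $|\mathbb E\hat N-N|\le D/n\le\eta\nu/2$. The trials are independent and the averaged terms lie in $[-2D,2D]$. Hoeffding's inequality gives (iii).

If $[s,s+\rho)$ meets $J$, then $s=\ln u_l+\xi+O(\rho)$. Summing over all multiples $s$ of $\rho$ therefore gives

$$\sum_s\omega(s)f_l(s,\lambda)=(1\pm O(\eta))\,\frac{u_l^\mu\,\mathbb Ee^{\mu\xi}}{a}\cdot\frac{a}{c_lu_l}=(1\pm O(\eta))\pi_l .$$

This implies (i). Every nonzero term has $|s-\ln u_l|\le2/\mu$, so for a relevant link all of them are in the schedule. For such shifts, $\omega(s)/\pi_l=O(c_l/a)=O(M/\epsilon)$ by (3). This proves (ii). □

**Lemma 4:** If $|\hat N-N|\le\eta\nu$ for all $(s,\lambda)$, then $\hat g_r$ satisfies (4).

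*Proof:* The function $h(v)=\exp(v-e^v)$ is bounded and unimodal, and its integral is 1. Its Riemann sums of mesh $\eta$ therefore equal $1\pm O(\eta)$. The terms with $e^v\le e^{-\Lambda}$ or $e^v>\Lambda$ add up to $O(\eta)$. Substituting $e^v=\lambda W_l$ gives

$$\sum_\lambda\eta\lambda e^{-\lambda W_l}=\frac{1\pm O(\eta)}{W_l},\qquad\sum_{\lambda>\Lambda/W_l}\eta\lambda e^{-\lambda W_l}=\frac{O(\eta)}{W_l}. \tag{8}$$

Every term kept in (5) has $\hat N=(1\pm O(\eta))N$. So Lemma 3(i), (7) and (8) give $\hat g_r\le(1+O(\eta))g_r$.

For the lower bound, fix a relevant link $l$. Without the cutoff, its contribution to $\sum_{s,\lambda}\omega(s)\eta\lambda N$ is $(1\pm O(\eta))\pi_l/W_l$. By (8), discarded terms with $\lambda>\Lambda/W_l$ account for $O(\eta)\pi_l/W_l$ of this.

Every discarded term has $f_le^{-\lambda W_l}\le N\le2\nu$. By Lemma 3(ii), only $O(1/\eta)$ shifts matter. Also $\sum_{\lambda\le\Lambda/W_l}\eta\lambda=O(\Lambda/W_l)$. The remaining discarded terms thus account for at most

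$$2\nu\cdot O(1/\eta)\cdot O(\pi_l/F)\cdot O(\Lambda/W_l)=O(\eta)\,\pi_l/W_l .$$

Summing over the relevant links and using (7), we get $\hat g_r\ge(1-O(\eta))g_r^-$. Choosing $C_0$ large gives (4). □

*Proof of Theorem 2:* The whole run has $O(\Lambda^7/\epsilon^8)$ probes. Apply Lemma 3(iii), conditionally on the past, in each iteration that starts from an admissible vector. For large $C_1$, a union bound over probes and receivers shows that all these estimates are accurate with probability at least $1-\epsilon$. Lemma 4 and Theorem 1 then give feasibility and the utility bound.

The round counts follow from $n=O(MD^2\Lambda^3/\epsilon^7)$ with announced rates and $n=O(M^2D^2\Lambda^3/\epsilon^8)$ with measured rates.

With measured rates, every request is within a factor $e^{3\epsilon}$ of the current $x_r$, and all iterations have equal length. The last two claims of (b) therefore follow from Theorem 1 and concavity. □

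## Appendix III: Proof of Theorem 3

Let $B=M$ for part (a) and $B=M^2$ for part (b). Each of $M$ sources is joined to a common hub by a *root link* of capacity 1. The hub is joined to nodes $v_1,\dots,v_B$ by *bottlenecks* of capacity $M/K$.

For each session $m$ and each $j$, the *cell* $(m,j)$ has $K$ potential receivers. Each is attached to $v_j$ by its own access link of capacity 1. Independently for each cell, all $K$ receivers are present with probability $1/K$; we call such a cell *full*. Otherwise a single receiver, chosen uniformly, is present. Let $H_m$ be the state of the cells of session $m$, and let $H=(H_1,\dots,H_M)$.

By Chebyshev's inequality, a bottleneck has fewer than $M/(2K)$ full cells with probability at most $4K/M\le1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most half of the bottlenecks. Each of the others can deliver utility $M/2$. In that event $U^*\ge BM/4$, so $\gamma U^*\ge8BM/K$.

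In part (b) we truncate all requests at 2. This does not change any successful run, because the access links have capacity 1.

Let $\Pi$ be the transcript of all source messages, root link signals and bottleneck signals. Let $\mathcal R$ contain all randomness other than $H$ and, in part (b), the measurement errors at the bottlenecks.

The signals of an access link are determined by $\mathcal R$ and its receiver's requests. By induction on rounds, the requests and output of each potential receiver, if present, are a function of $(\Pi,\mathcal R)$. Truncate the outputs to $[0,1]$, which does not change a feasible output. Information is measured in nats.

**Lemma 5:** $I(H;\Pi\mid\mathcal R)\ge BM/(4K^2)$.

*Proof:* For a cell, let $V$ be the sum and $y$ the maximum of the outputs of its present receivers. Let $G$ be the event

$$\sum_{\text{cells}}(V-7y)\ge BM/K .$$

Feasibility implies $\sum y\le BM/K$. So a successful run with $U^*\ge BM/4$ lies in $G$, and $\Pr(G)\ge3/8$.

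Now let $Q$ be the law under which $H$ is independent of $(\Pi,\mathcal R)$, with the same marginals. Fix $(\Pi,\mathcal R)$. Let $z_1,\dots,z_K\in[0,1]$ be the outputs of the potential receivers of one cell, and let $X=\sum_iz_i$. Then

$$\mathbb E_Q\,e^{(V-7y)/K}\le\frac{e^{X/K}}K+\frac{1-1/K}{K}\sum_ie^{-6z_i/K}\le1+\frac{2X}{K^2}-\Big(1-\frac1K\Big)\frac{3X}{K^2}\le1 .$$

The cells are independent, so Markov's inequality gives $Q(G)\le e^{-BM/K^2}$.

The mutual information in the lemma is the relative entropy of the true law with respect to $Q$. Applying data processing to the indicator of $G$, it is at least

$$\frac38\cdot\frac{BM}{K^2}-\ln2\ge\frac{BM}{4K^2}.\qquad\square$$

*Proof of Theorem 3(a):* The transcript has at most $(B+2M)b\tau=3Mb\tau$ bits. Lemma 5 gives $3Mb\tau\ge M^2/(4K^2)$. □

**Lemma 6:** In part (b), suppose a bottleneck's load is known to lie in an interval of length 2. Then there is a fixed law on $\{0,1\}$ with respect to which the link's bit has relative entropy at most $36K^2/(\sigma M)^2$, for every load in the interval.

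*Proof:* Let $\varphi(v)$ be the probability of congestion at logarithmic utilization $v$. On $[-\sigma,0]$ we have $\varphi(v)=(v+\sigma)^2/(2\sigma^2)$. On $[0,\sigma]$ we have $\varphi\ge1/2$ and $\varphi'\le1/\sigma$. Hence $\sqrt\varphi$ is Lipschitz with constant $1/(\sqrt2\sigma)$, and by symmetry so is $\sqrt{1-\varphi}$.

The function $\varphi$ varies only on $[-\sigma,\sigma]$. Within that range, the given loads span an interval of $v$ of length at most $2e^\sigma K/M\le6K/M$.

Let $[q_0,q_1]$ be the range of congestion probabilities. If $q_0=q_1$, there is nothing to prove. Otherwise take the Bernoulli law with mean $\bar q=(q_0+q_1)/2$. Relative entropy is at most the $\chi^2$ divergence, which is at most

$$\frac{(q_1-q_0)^2}{4\bar q(1-\bar q)}\le(\sqrt{q_1}-\sqrt{q_0})^2+(\sqrt{1-q_0}-\sqrt{1-q_1})^2\le\frac{36K^2}{\sigma^2M^2}.\qquad\square$$

*Proof of Theorem 3(b):* Let $H_{-m}$ denote the states of all sessions other than $m$. Since the $H_m$ are independent, the chain rule gives

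$$I(H;\Pi\mid\mathcal R)\le\sum_mI(H_m;\Pi\mid H_{-m},\mathcal R).$$

Fix $m$ and a round. Condition on $H_{-m}$, on $\mathcal R$ and on the earlier transcript. The messages, requests and root link signals of the other sessions are then determined. The message and root link signal of session $m$ carry at most $2b$ nats.

Each bottleneck's load lies in a known interval of length 2, and the bottleneck bits are independent given $H_m$. Mutual information is at most the expected relative entropy with respect to any fixed law. Taking the product of the laws in Lemma 6, these bits carry at most $36BK^2/(\sigma M)^2=36K^2/\sigma^2$ nats about $H_m$.

Summing over rounds and sessions, and applying Lemma 5,

$$\frac{M^3}{4K^2}\le M\tau\Big(2b+\frac{36K^2}{\sigma^2}\Big)\le\frac{38K^2bM\tau}{\sigma^2}.$$

This is the stated bound. □
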